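\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\cut}{\mathop{\rm Cut}\nolimits}
\newcommand{\graph}{\mathop{\rm Graph}\nolimits}
\newcommand{\antigraph}{\mathop{\rm Antigraph}\nolimits}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Cuts, limb systems, and the distance to extremal doubly stochastic measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article measures the gap between the classical necessary and sufficient
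conditions on the support of an extremal doubly stochastic measure.

Call a set of the form $(A\times B^c)\cup(A^c\times B)$ a {\em cut}. We show that a
joint probability $\gamma$ on a product of compact metric spaces lies on a measurable
numbered limb system --- the sufficient condition of Hestir and Williams and of Ahmad,
Kim and McCann --- if and only if every Borel set agrees with a cut almost everywhere.
It has the null sets of an extremal measure, whose marginals may differ from its own,
if and only if every Borel set is a limit of cuts. For atomless marginals, the second
property describes the total variation closure of the extreme points. It also
describes the closure of the plans which uniquely minimize some continuous
transportation cost, or some smooth cost in the case of manifolds. For such marginals
we find the distance from any $\gamma$ to this closure, and prove it is at least
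$1-\rho$, where $\rho$ is the maximal correlation of $\gamma$. The bound is sharp.
It implies that every extremal doubly stochastic measure has maximal correlation one,
and that measures with acyclic support can be almost as far from the extreme points
as the product measure is.
\end{abstract}

\section{Introduction}

A matrix with non-negative entries can be pictured as a bipartite graph, in which a
row is joined to a column when the entry they share is positive. The matrix is extremal
among those with the same row and column sums precisely when this graph is a forest.
If all the sums equal one, the theorem of Birkhoff and von Neumann says more: an extreme
point becomes the identity matrix once its rows are reordered.

Birkhoff's Problem 111 \cite{Birkhoff48} prompted a long search for versions of these
facts in the continuum. Here the matrices give way to the convex set $\Gamma(\mu,\nu)$
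of measures on $X\times Y$ with marginals $\mu$ and $\nu$. Its elements are called
{\em doubly stochastic} when both marginals are Lebesgue measure $\lambda$ on $[0,1]$.
Douglas \cite{Douglas64} and Lindenstrauss \cite{Lindenstrauss65} proved that $\gamma$
is extremal if and only if the functions $u(x)+v(y)$ are dense in $L^1(\gamma)$, and
Lindenstrauss deduced that extremal doubly stochastic measures are singular with respect
to $\lambda\otimes\lambda$. On the geometric side, Bene\v{s} and \v{S}t\v{e}p\'an
\cite{BenesStepan87} found that an extremal measure is carried by a forest, or
{\em acyclic} set. Hestir and Williams \cite{HestirWilliams95} chose a root in each tree
to arrange this set into a {\em numbered limb system}, and showed that a measure on such
a system is extremal when the limbs are Borel. Ahmad, Kim and McCann \cite{AKM} weakened
the measurability required, observed that it cannot be dropped, and used the criterion to
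prove uniqueness of optimal transportation for subtwisted costs. Further criteria for
extremality and uniqueness are due to Bianchini and Caravenna \cite{BianchiniCaravenna09},
Moameni \cite{Moameni16}, McCann and Rifford \cite{McCannRifford16}, and Moameni and
Rifford \cite{MoameniRifford20}.

Several examples limit what one can hope for. Losert \cite{Losert82} showed that an
extremal doubly stochastic measure need not be carried by graphs of measurable maps
(see also Vershik \cite{Vershik05}), and that its null sets may be shared by a doubly
stochastic measure which is not extremal. Kun \cite{Kun21} constructed extremal measures
whose trees are regular of any given degree $d\ge2$, with equal weights on their edges.
Three questions remain. Which measures does the limb criterion reach? What is the
strongest necessary condition that can be read off from the null sets? And does any
part of the Birkhoff--von Neumann theorem hold for {\em all} extremal measures?

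In this manuscript we answer these questions, starting from a second description of
forests. A {\em cut} in a graph consists of the edges joining some set of vertices to its
complement, and a finite graph is a forest if and only if every set of edges is a cut.
For a measure $\gamma$ this condition can be read in two ways. We say $\gamma$ has
{\em exact cuts} if each Borel set of edges coincides with a Borel cut almost everywhere,
and {\em dense cuts} if it can be approximated in measure by such cuts. Then
$$
\mbox{exact cuts}\ \Longrightarrow\ \mbox{extremal}\ \Longrightarrow\
\mbox{dense cuts}\ \Longrightarrow\ \mbox{acyclic support},
$$
and none of the arrows can be reversed. We prove that the first condition is equivalent
to lying on a measurable numbered limb system (Theorem \ref{T:limbs}). The third is
equivalent to having the null sets of a measure which is extremal for its own marginals
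(Theorem \ref{T:dense}), so no necessary condition depending only on null sets, and
valid for all marginals, improves on it.

Our main results concern atomless marginals. Every extremal doubly stochastic measure
turns out to be nearly the identity: after a measure-preserving rearrangement of each
axis, all but $\epsilon$ of its mass lies within $\epsilon$ of the diagonal (Corollary
\ref{C:diagonal}). The same argument gives the sharp lower bound
\begin{equation}\label{intro bound}
\sup_E\,\bigl|\gamma[E]-\gamma'[E]\bigr|\ \ge\ 1-\rho(\gamma)
\end{equation}
for every $\gamma\in\Gamma(\mu,\nu)$ and every extremal $\gamma'$, where $\rho(\gamma)$ is
the largest correlation under $\gamma$ between a function of $x$ and a function of $y$
(Theorem \ref{T:bound}). Lindenstrauss' singularity theorem is the case $\rho=0$. Finally,
Theorem \ref{T:distance} identifies the distance from $\gamma$ to the extreme points of
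$\Gamma(\mu,\nu)$: it is the infimum of the masses whose removal leaves a measure with
dense cuts. On compact manifolds, the distance is unchanged if we admit only those extreme
points which are unique optimal plans for smooth costs. The costs here are built for the
given marginals, and we make no claim about their behavior for other marginals.

\section{Extremal measures have dense cuts}

We begin with notation and with the weaker of our two conditions. Throughout, $X$ and $Y$
are compact metric spaces, and measures are finite, non-negative and Borel. We call a
measure $\gamma$ on $X\times Y$ {\em extremal} if it is an extreme point of
$\Gamma(\mu,\nu)$, where $\mu$ and $\nu$ are its own marginals. Distances are measured by
$\|\gamma-\gamma'\|:=\sup_E|\gamma[E]-\gamma'[E]|$. Thus two probability measures which
are both $\ge\gamma_0$ lie within distance $1-\gamma_0[X\times Y]$ of each other.

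Points of the disjoint union $V:=X\sqcup Y$ will be called {\em vertices}, and points of
$X\times Y$ {\em edges}. For $U:V\longrightarrow\R$ and $S\subset V$ set
$$
dU(x,y):=U(x)-U(y),\qquad \cut(S):=\{(x,y)\mid d1_S(x,y)\ne0\}.
$$
The theorem of Douglas and Lindenstrauss says that $\gamma$ is extremal if and only if
the functions $dU$, with $U$ bounded and Borel, are dense in $L^1(\gamma)$. A measure $m$
on $V$ {\em dominates} $\gamma$ if its restrictions to $X$ and $Y$ are at least as large
as the marginals of $\gamma$. Writing $\sd$ for symmetric difference, we then have
\begin{equation}\label{homomorphism}
\cut(S\sd S')=\cut(S)\sd\cut(S'),\qquad \gamma[\cut(S)]\le m[S].
\end{equation}
A Borel set $S\subset V$ is {\em invariant} if $\gamma[\cut(S)]=0$.

Fix successively finer finite Borel partitions of $X$ and of $Y$ whose mesh tends to zero.
Let $\cP_n$ be the resulting partitions of $X\times Y$ into rectangles, or {\em cells}.
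The finite unions of cells form a countable algebra $\cA$ which generates the Borel sets.

\begin{definition}[Exact and dense cuts]
A measure $\gamma$ on $X\times Y$ has \emph{dense cuts} if
$\inf_S\gamma[E\sd\cut(S)]=0$ for every Borel set $E\subset X\times Y$, the infimum being
over Borel sets $S\subset V$. It has \emph{exact cuts} if in addition the infimum is
always attained.
\end{definition}

To verify that cuts are dense, it is enough to consider sets $E$ from an algebra
generating the Borel sets. The property passes from $\gamma$ to any measure absolutely
continuous with respect to $\gamma$, and it is preserved by limits in $\|\cdot\|$.

A Borel set $K\subset X\times Y$ is a {\em set of uniqueness} if any two measures which
vanish outside $K$ and share their marginals are equal. Such sets and their relation to
extremality were studied by Linhartov\'a \cite{Linhartova91} and \v{S}t\v{e}p\'an
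\cite{Stepan93}. The point of the next theorem is therefore condition (a), which involves
only sets and parity. It may be compared with Lemma 4 of Kun \cite{Kun21}, where
circulations are excluded by approximating orientations with gradients of bounded size.

\begin{theorem}[The null sets of extremal measures]\label{T:dense}
For a measure $\gamma$ on $X\times Y$ the following are equivalent:

{\rm (a)} $\gamma$ has dense cuts;

{\rm (b)} some extremal measure has the same null sets as $\gamma$;

{\rm (c)} for each $\epsilon>0$ there is a compact set of uniqueness $K$ with
$\gamma[K^c]<\epsilon$.
\end{theorem}

\begin{proof}
To see that (b) implies (a), we may suppose $\gamma$ itself is extremal. Given $E$ and
$\epsilon>0$, choose $U$ so that $r:=dU-1_E$ has norm less than $\epsilon$ in
$L^1(\gamma)$. For $t\in[0,1]$ let $S_t$ be the set where the integer part
$\lfloor U+t\rfloor$ is odd. For a fixed edge, the identity
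$$
\lfloor U(x)+t\rfloor-\lfloor U(y)+t\rfloor=1_E(x,y)
$$
fails for a set of $t$ of measure at most $|r(x,y)|$. Hence
$\int_0^1\gamma[E\sd\cut(S_t)]\,dt<\epsilon$, proving (a). If (c) holds, the restrictions
$\gamma|_K$ are extremal, so they have dense cuts. They converge to $\gamma$, and (a)
follows again.

Now assume (a). We claim that for each Borel set $E$ and each $\delta>0$ there is a
bounded Borel function $U$ with
\begin{equation}\label{lift}
\gamma[\{dU\ne1_E\}]<\delta.
\end{equation}
We first show, by induction on $k\ge0$, that a bounded integer-valued $U$ can be found
with $dU\equiv1_E$ modulo $2^k$ outside a set of arbitrarily small measure. For $k=0$
take $U=0$. Given $U$ at stage $k$, let $F$ be the set where $dU-1_E\equiv2^k$ modulo
$2^{k+1}$, and choose $S$ to make $\gamma[F\sd\cut(S)]$ small. Then $U+2^k1_S$ satisfies
the congruence modulo $2^{k+1}$, except on $F\sd\cut(S)$ and the old exceptional set.

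Next put $N=2^k$, and for $t=0,\ldots,N-1$ let $U_t\in\{0,\ldots,N-1\}$ be the residue of
$U+t$ modulo $N$. On an edge $(x,y)$ where the congruence holds, $dU_t=1_E$ unless
$U_t(y)=N-1$. This happens for just one $t$. For some $t$, therefore, the exceptional set
grows in measure by at most $\gamma[X\times Y]/N$. Taking $k$ large gives (\ref{lift}).

List the elements of $\cA$ as $E_1,E_2,\ldots$, each appearing infinitely often. Choose
bounded functions $U_j$ so that $B_j:=\{dU_j\ne1_{E_j}\}$ has $\gamma[B_j]<2^{-j}$. Any
measure $\pi$ which vanishes on $\cup_{j>J}B_j$ satisfies $\pi[E_j]=\int dU_j\,d\pi$ for
all $j>J$, and these integrals depend only on the marginals of $\pi$. The complement of
$\cup_{j>J}B_j$ is thus a set of uniqueness, and inner regularity yields (c).

Finally, put $M_j=\sup|dU_j-1_{E_j}|$ and $w=(1+\sum_jM_j1_{B_j})^{-1}$. The
Borel--Cantelli lemma shows $w>0$ almost everywhere, while
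$$
\int|dU_j-1_{E_j}|\,w\,d\gamma\le\gamma[B_j]<2^{-j}.
$$
The closure of the functions $dU$ in $L^1(w\gamma)$ therefore contains $1_E$ for each
$E\in\cA$, so it is the whole space. Thus $w\gamma$ is extremal, proving (b).
\end{proof}

\section{Numbered limb systems and exact cuts}

In this section we determine which measures satisfy the sufficient condition of
\cite{HestirWilliams95} and \cite{AKM}. Besides settling the scope of that condition,
the answer is the main step towards the lower bound (\ref{intro bound}).

\begin{definition}[Numbered limb system]
Let $I_1,I_3,\ldots$ partition $X$ and let $I_0,I_2,\ldots$ partition $Y$. For each
$k\ge1$, let $f_k$ map a subset of $I_k$ into $I_{k-1}$. The edges which join a vertex $v$
to $f_k(v)$ form the $k$-th \emph{limb}; it is a graph for odd $k$ and an antigraph for
even $k$. The union of the limbs is a \emph{numbered limb system}.
\end{definition}

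Cowsik, K{\l}opotowski and Nadkarni \cite{CKN99} studied the sets on which every function
splits as $u(x)+v(y)$. The link between Borel splittings and Borel choices of roots is
explored there and in \cite{KNSS02}. The theorem below is an almost everywhere counterpart
to this work. It allows uncountable trees, in which a typical vertex may have a continuum
of neighbors. The finiteness established in its proof is modeled on Kwapie\'n's
description of the operators on the space of measurable functions \cite{Kwapien73}.

\begin{theorem}[The reach of the limb criterion]\label{T:limbs}
A measure $\gamma$ on $X\times Y$ vanishes outside a numbered limb system with
$\gamma$-measurable limbs if and only if it has exact cuts. In this case the limbs can be
chosen $\sigma$-compact.
\end{theorem}

\begin{proof}
Suppose such a system is given, and replace each limb by a $\sigma$-compact subset of the
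same measure. The maps $f_k$ now have disjoint $\sigma$-compact domains and are Borel, so
together they define a Borel map $p$ from part of $V$ into $V$. Since $p$ lowers the index
$k$, the path $v,p(v),p^2(v),\ldots$ leaves the domain of $p$ after a finite number
$h(v)\ge0$ of steps. Given a Borel set $E$, let $S$ be the Borel set of vertices whose path
uses an odd number of edges from $E$. The edge joining $v$ to $p(v)$ belongs to $\cut(S)$
if and only if it belongs to $E$. Hence $\gamma$ has exact cuts.

Conversely, suppose $\gamma\ne0$ has exact cuts. Scale it so that the sum $m$ of its
marginals is a probability measure on $V$. We shall find a forest carrying $\gamma$, and
an integer-valued function which has finitely many minimizers on each tree.

{\em Step 1: small sets of edges are cuts of small sets.} Modulo null sets, the Borel
subsets of $(V,m)$ and of $(X\times Y,\gamma)$ form complete separable metric groups under
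$\sd$. By (\ref{homomorphism}), $\cut$ is a continuous homomorphism between them, and by
hypothesis it is onto. Such a homomorphism is open \cite[Theorem 1.2.6]{BeckerKechris96}.
Thus for each $0<\eta<1/2$ there is $0<\delta<1$ such that
\begin{equation}\label{open}
\gamma[E]<\delta\quad\Longrightarrow\quad
E=\cut(S)\mbox{ a.e.\ for some $S$ with }m[S]<\eta.
\end{equation}

{\em Step 2: coordinates for the vertices.} The algebra $\cA$ is a countable vector space
over $\Z_2=\Z/2\Z$. Making a choice on a basis and extending linearly, we obtain Borel sets
$\Phi(E)\subset V$ with $\Phi(E\sd E')=\Phi(E)\sd\Phi(E')$ and with $\cut(\Phi(E))=E$
almost everywhere, for all $E,E'\in\cA$.

Take a sequence of invariant sets which is dense, in $m$-measure, among all invariant sets.
Their indicators define a Borel map $z:V\longrightarrow\{0,1\}^\N$, and $z(x)=z(y)$ for
almost every edge. Each invariant set agrees $m$-almost everywhere with the preimage of a
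Borel set under $z$. By sampling from the conditional measures of $m$ given $z$
\cite[Theorem 6.10]{Kallenberg02}, we get a Borel map
$W:\{0,1\}^\N\times[0,1]\longrightarrow V$ with the following property: under
$m\otimes\lambda$, the {\em base point} $b(v,t):=W(z(v),t)$ has law $m$, and
$z(b(v,t))=z(v)$ almost surely. Any given invariant set therefore contains both or neither
of $v$ and $b(v,t)$, almost surely. Define a linear map $\psi_{v,t}:\cA\longrightarrow\Z_2$ by
$$
\psi_{v,t}(E):=1_{\Phi(E)}(v)+1_{\Phi(E)}(b(v,t)).
$$
For any linear $\psi:\cA\longrightarrow\Z_2$, let $|\psi|_n$ count the cells $P\in\cP_n$
with $\psi(P)=1$. Each such cell contains an odd number of such cells from $\cP_{n+1}$.
Hence $|\psi|_n$ increases to a limit $|\psi|\le\infty$.

{\em Step 3: $|\psi_{v,t}|$ is almost surely finite.} Let $\eta$ and $\delta$ be as in
(\ref{open}). If $E\in\cA$ has $\gamma[E]<\delta$ and $S$ is given by (\ref{open}), then
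$\Phi(E)\sd S$ is invariant. So $\psi_{v,t}(E)=1_S(v)+1_S(b(v,t))$ almost surely, and this
equals $1$ with probability at most $2\eta$.

Now form $E$ at random, including each cell of $\cP_n$ independently with probability
$\theta=\eta\delta$. By Markov's inequality, $\gamma[E]\ge\delta$ with probability at most
$\eta$. Thus $\psi_{v,t}(E)=1$ with overall probability at most $3\eta$. Computing the same
probability by first fixing $(v,t)$ gives
$$
\int\frac{1-(1-2\theta)^{|\psi_{v,t}|_n}}{2}\;d(m\otimes\lambda)\le3\eta.
$$
Letting $n\to\infty$ shows that $|\psi_{v,t}|=\infty$ with probability at most $6\eta$, and
$\eta$ was arbitrary. We may therefore fix $t$ so that $\psi_v:=\psi_{v,t}$ satisfies
$\ell(v):=|\psi_v|<\infty$ for $m$-almost every $v$. The function $\ell$ is Borel. The two
ends of almost every edge share their base point, so there is a $\sigma$-compact set $Z$ of
full measure whose edges $e=(x,y)$ all satisfy $\ell(x),\ell(y)<\infty$ and
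\begin{equation}\label{edge}
\psi_x(E)+\psi_y(E)=1_E(e)\qquad\mbox{for every }E\in\cA.
\end{equation}

{\em Step 4: $\ell$ has finitely many minimizers on each tree.} If $Z$ contained a cycle,
we could choose a cell $E$ containing exactly one of its edges, and summing (\ref{edge})
around the cycle would give $0=1$. Hence $Z$ is a forest. Let $V_0$ denote the
$\sigma$-compact set of endpoints of its edges.

Fix $v\in V_0$. Once $|\psi_v|_n$ has reached its limit, a cell on which $\psi_v=1$ contains
exactly one such cell of the next generation, and a cell on which $\psi_v=0$ contains none.
Let $P_n(e)$ be the cell of $\cP_n$ containing a point $e\in X\times Y$. Then
$\psi_v(P_n(e))$ is eventually constant, and we say $v$ {\em charges} $e$ if this constant
is $1$. Since the cells separate points, $v$ charges at most $\ell(v)$ edges. By
(\ref{edge}), crossing an edge $e\in Z$ from $v$ to $v'$ changes the value of $\psi$ on
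$P_n(e)$ and on no other cell of $\cP_n$. Consequently $\ell(v')=\ell(v)-1$ if $v$ charges
$e$, and $\ell(v')=\ell(v)+1$ otherwise. Apart from $e$, the two vertices charge the same
edges.

Suppose $v\ne v''$ both minimize $\ell$ on some tree. Let $e$ be the last edge of the path
from $v$ to $v''$, and let $v'$ be its other endpoint. As $\ell(v')\ge\ell(v'')$, the vertex
$v'$ charges $e$. The path from $v$ to $v'$ avoids $e$, so $v$ charges $e$ too. Every other
minimizer is thus an endpoint of one of the finitely many edges charged by $v$.

{\em Step 5: numbering the limbs.} Choose a Borel injection $\iota:V\longrightarrow(0,1)$
and set $\kappa=\ell+\iota$. By Step 4, $\kappa$ has a unique minimizer on each tree, and
its other values on that tree stay a positive distance above the minimum. Take this
minimizer as the root. For $v\in V_0$, let $\kappa_j(v)$ be the infimum of $\kappa$ over the
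vertices within $j$ steps of $v$ in $Z$. The pairs of vertices within $j$ steps of each
other form a $\sigma$-compact set. Hence the sets $\{\kappa_j<a\}$ are analytic, and
$\kappa_j$ is $m$-measurable. So is the distance from $v$ to its root, this being the least
$j$ for which $\kappa_j(v)=\inf_i\kappa_i(v)$.

Place a vertex at distance $j$ from its root in $I_j$ or $I_{j+1}$, choosing the odd index
on $X$ and the even index on $Y$. The choice is $j$ throughout a tree rooted in $Y$, and
$j+1$ throughout a tree rooted in $X$. Place the vertices outside $V_0$ in $I_0$ or $I_1$.
Let $f_k$ move each vertex of $I_k\cap V_0$ which is not a root one step towards its root.
This exhibits $Z$ as a numbered limb system. Its $k$-th limb consists of the edges of $Z$
joining $I_k$ to $I_{k-1}$, and is $\gamma$-measurable since these sets are $m$-measurable.
\end{proof}

We shall use the theorem through the following consequence.

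\begin{corollary}[Exact cuts produce invariant sets]\label{C:invariant}
Let $\gamma$ have exact cuts and be dominated by an atomless measure $m\ne0$. Then there
are two disjoint invariant sets of positive $m$-measure.
\end{corollary}

\begin{proof}
Take the limb system provided by Theorem \ref{T:limbs}, with $p$ and $h$ as in the first
paragraph of its proof. Let $k$ be the least integer for which $H:=\{h=k\}$ has $m[H]>0$.
Define $r(v)=p^{h(v)-k}(v)\in H$ whenever $h(v)\ge k$. Then $r$ is defined and takes the
same value at both ends of almost every edge, and $r$ is the identity on $H$. Split $H$
into two Borel sets of positive measure and take their preimages under $r$.
\end{proof}

The limb criterion can miss a unique optimal plan even when all the data are real analytic.
To see this we put weights on the irrational rotation example of \cite{AKM}.

\begin{example}[A unique optimizer with no measurable limb system]\label{E:rotation}
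\rm Let $X=Y=\R/\Z$, let $\alpha$ be irrational, and set
$$
c(x,y)=\sin^2\bigl(\pi(y-x)\bigr)\,\sin^2\bigl(\pi(y-x-\alpha)\bigr).
$$
A plan of zero cost with first marginal $\lambda$ leaves a fraction $q(x)\in[0,1]$ of the
mass at $x$ in place and sends the rest to $x+\alpha$. Call it $\gamma_q$. Its second marginal
has density $q(y)+1-q(y-\alpha)$, which determines $q$ up to an additive constant because the
rotation is ergodic. For $q(x)=\sin^2(\pi x)$ this density is positive and analytic, and no
non-zero constant can be added without leaving $[0,1]$. Thus $\gamma_q$ is the unique
minimizer of $\int c\,d\gamma$ for its marginals, and is extremal. By ergodicity again, its
invariant sets have zero or full measure. Corollary \ref{C:invariant} shows that it does not
have exact cuts, so it lies on no measurable numbered limb system. The doubly stochastic
measure $\gamma_{1/2}$ has the same null sets as $\gamma_q$. It therefore has dense cuts,
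although it is not extremal.
\end{example}

\section{Extremal measures are nearly diagonal}

Example \ref{E:rotation} shows that an extremal measure may have only trivial invariant sets.
We now prove that, when its marginals are atomless, it has many sets which are almost
invariant. If it did not, its dense cuts would be exact on some invariant piece, and
Corollary \ref{C:invariant} would split that piece. The passage from dense to exact cuts
borrows an idea of Schmidt \cite{Schmidt80}, who showed that the coboundaries of a strongly
ergodic group action form a closed set.

\begin{theorem}[Decomposition into small blocks]\label{T:blocks}
Let $\gamma$ have dense cuts and be dominated by an atomless measure $m$. For each
$\epsilon>0$ there is a finite Borel partition of $V$ into blocks of $m$-measure less than
$\epsilon$, such that the edges joining different blocks have $\gamma$-measure less than
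$\epsilon$.
\end{theorem}

\begin{proof}
For a finite Borel partition $\Pi$ of $V$, let $\chi(\Pi)$ be the mass of the edges joining
different blocks, and let $Q(\Pi)=\sum_{S\in\Pi}m[S]^2$. As $\delta$ decreases to zero,
$$
Q_\delta:=\inf\{Q(\Pi)\mid\chi(\Pi)<\delta\}
$$
increases to a limit $Q_0\le m[V]^2$. The theorem follows if $Q_0=0$, so suppose $Q_0>0$.
Choose $\Pi_n$ with $\chi(\Pi_n)\to0$ and $Q(\Pi_n)\to Q_0$, and let $A_n$ be a largest block
of $\Pi_n$. Then $m[A_n]\ge Q(\Pi_n)/m[V]$ and $\gamma[\cut(A_n)]\to0$.

Given $\eta>0$, choose $\delta>0$ with $Q_{2\delta}>Q_0-\eta$. Take $n$ so large that
$\chi(\Pi_n)<\delta$ and $Q(\Pi_n)<Q_0+\eta$. Splitting $A_n$ along a Borel set $T$ raises
$\chi$ by at most $\gamma[\cut(T)]$ and lowers $Q$ by $2m[A_n\cap T]\,m[A_n\setminus T]$.
Hence
\begin{equation}\label{unsplit}
\gamma[\cut(T)]<\delta\quad\Longrightarrow\quad m[A_n\cap T]\;m[A_n\setminus T]\le\eta.
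\end{equation}
Along a subsequence, $1_{A_n}$ converges weakly in $L^2(m)$ to a function $0\le f\le1$ with
$\int f\,dm>0$. Put $T=A_k$ in (\ref{unsplit}), let $k\to\infty$, and then let $n\to\infty$.
This gives $\int f^2dm\int f(1-f)\,dm\le\eta$ for every $\eta>0$. Thus $f=1_A$ for a set $A$
of positive measure, and weak convergence implies $m[A_n\sd A]\to0$. It follows that $A$ is
invariant, and that (\ref{unsplit}) holds with $A$ in place of $A_n$.

Let $\gamma_A$ be the restriction of $\gamma$ to the edges having both ends in $A$. For
$T\subset A$, invariance of $A$ gives $\gamma[\cut(T)]=\gamma_A[\cut(T)]$. We claim
$\gamma_A$ has exact cuts. Given $E$, choose $T_j\subset A$ with
$\gamma_A[E\sd\cut(T_j)]\to0$. Then $\gamma[\cut(T_j\sd T_k)]\to0$ as $j,k\to\infty$, so
(\ref{unsplit}) for $A$ yields
$$
\min\bigl\{m[T_j\sd T_k],\ m[T_j\sd(A\setminus T_k)]\bigr\}\longrightarrow0.
$$
Replacing $T_k$ by $A\setminus T_k$ changes its cut only by a $\gamma_A$-null set. Passing to
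a subsequence and making such replacements in turn, we can arrange that
$m[T_j\sd T_{j+1}]<2^{-j}$. The sets $T_j$ then converge in measure to a set $T$, and
(\ref{homomorphism}) gives $\gamma_A[E\sd\cut(T)]=0$, as claimed.

Corollary \ref{C:invariant}, applied to $\gamma_A$ and $m|_A$, now provides $T\subset A$ with
$\gamma[\cut(T)]=0$ and $m[T]\,m[A\setminus T]>0$. For small $\eta$ this contradicts
(\ref{unsplit}) for $A$.
\end{proof}

The first consequence is a form of the Birkhoff--von Neumann theorem which holds for all
extreme points, including those of Losert and Kun. By an {\em isomorphism} we mean a
measure-preserving Borel bijection between sets of full measure.

\begin{corollary}[Rearrangement towards the diagonal]\label{C:diagonal}
Let $\mu$ and $\nu$ be atomless probability measures, and let $\gamma\in\Gamma(\mu,\nu)$ be
extremal or, more generally, have dense cuts. For each $\epsilon>0$ there are isomorphisms
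$u$ of $(X,\mu)$ and $v$ of $(Y,\nu)$ onto $([0,1],\lambda)$ such that
$$
\gamma[\{(x,y)\mid|u(x)-v(y)|>\epsilon\}]<\epsilon.
$$
\end{corollary}

\begin{proof}
Apply Theorem \ref{T:blocks} with $m=\mu+\nu$ and $\epsilon/2$, and write the blocks as
$A_j\sqcup B_j$ with $A_j\subset X$ and $B_j\subset Y$. The partial sums
$a_j=\sum_{i\le j}\mu[A_i]$ and $b_j=\sum_{i\le j}\nu[B_i]$ differ by less than $\epsilon/2$,
since only edges joining different blocks contribute to $a_j-b_j$. Let $u$ carry $A_j$
isomorphically onto $[a_{j-1},a_j]$, and let $v$ carry $B_j$ onto $[b_{j-1},b_j]$. These
intervals have length less than $\epsilon/2$, so $|u(x)-v(y)|<\epsilon$ almost everywhere on
each $A_j\times B_j$.
\end{proof}

To state the lower bound, associate with $\gamma\in\Gamma(\mu,\nu)$ the Markov operator
$M_\gamma:L^2(\nu)\longrightarrow L^2(\mu)$ defined by
$\langle f,M_\gamma g\rangle=\int f(x)g(y)\,d\gamma$. The {\em maximal correlation}
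$\rho(\gamma)$ is the supremum of this integral over functions $f$ and $g$ of mean zero and
variance one. Equivalently, $\rho(\gamma)=\|M_\gamma-M_{\mu\otimes\nu}\|_{\rm op}$.

\begin{theorem}[Sharp lower bound on the distance to extremality]\label{T:bound}
\ \\Let $\mu$ and $\nu$ be atomless probability measures and $\gamma\in\Gamma(\mu,\nu)$. Every
extremal measure $\gamma'$ on $X\times Y$ vanishes outside a Borel set $Z$ such that
\begin{equation}\label{essential}
\gamma[Z]\le\|M_\gamma-F\|_{\rm op}\qquad\mbox{for all operators $F$ of finite rank.}
\end{equation}
In particular $\|\gamma-\gamma'\|\ge1-\rho(\gamma)$, and $\gamma'$ is singular with respect to
$\gamma$ whenever $M_\gamma$ is compact. For each $\rho\in[0,1]$ there are
$\gamma,\gamma'\in\Gamma(\mu,\nu)$, with $\gamma'$ extremal, such that $\rho(\gamma)=\rho$ and
$\|\gamma-\gamma'\|=1-\rho$.
\end{theorem}

\begin{proof}
The Lebesgue decomposition gives a Borel set $Z$ with $\gamma'[Z^c]=0$ and
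$\gamma|_Z\ll\gamma'$. By Theorem \ref{T:dense}, $\gamma|_Z$ has dense cuts. Apply Theorem
\ref{T:blocks} to it with $m=\mu+\nu$, obtaining blocks $A_j\sqcup B_j$. The set
$G=\cup_jA_j\times B_j$ satisfies $\gamma[G]\ge\gamma[Z]-\epsilon$ and
$(\mu\otimes\nu)[G]\le\epsilon$. An operator $F$ of finite rank has a kernel
$k\in L^2(\mu\otimes\nu)$, so the Cauchy--Schwarz inequality gives
\begin{eqnarray*}
\gamma[G]&=&\sum_j\langle1_{A_j},(M_\gamma-F)1_{B_j}\rangle+\int_Gk\,d(\mu\otimes\nu)\\
&\le&\|M_\gamma-F\|_{\rm op}\sum_j\sqrt{\mu[A_j]\,\nu[B_j]}+\|k\|_2\sqrt\epsilon\\
&\le&\|M_\gamma-F\|_{\rm op}+\|k\|_2\sqrt\epsilon.
\end{eqnarray*}
Letting $\epsilon\to0$ proves (\ref{essential}). Taking $F=M_{\mu\otimes\nu}$ yields
$\|\gamma-\gamma'\|\ge\gamma[Z^c]\ge1-\rho(\gamma)$. If $M_\gamma$ is compact,
(\ref{essential}) forces $\gamma[Z]=0$.

For sharpness, let $\gamma'\in\Gamma(\mu,\nu)$ lie on the graph of an isomorphism, and set
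$\gamma=\rho\gamma'+(1-\rho)\,\mu\otimes\nu$. Then $\gamma'$ is extremal, $\rho(\gamma)=\rho$,
and $\|\gamma-\gamma'\|=1-\rho$.
\end{proof}

Choosing $\gamma=\gamma'$ shows that every extremal probability measure with atomless
marginals has maximal correlation one. The theorem also reveals how much can be lost by
dropping measurability from the limb criterion.

\begin{example}[Acyclic measures far from every extreme point]\label{E:free}
\rm Let $\mathbf{F}$ be the free group on $d\ge3$ generators. Equip $X=Y=\{0,1\}^{\mathbf F}$
with the fair coin-tossing measure $\mu=\nu$, which is isomorphic to $\lambda$. Let
$\sigma_1,\ldots,\sigma_d$ be the shifts by the generators, and let $\gamma$ send each $x$ to
$\sigma_1x,\ldots,\sigma_dx$ with equal probability. Almost every $x$ has trivial stabilizer,
while a cycle through $x$ would produce a non-empty reduced word fixing it. So $\gamma$ is
carried by an acyclic Borel set. Rooting each tree by the axiom of choice, as in
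\cite{HestirWilliams95}, makes this set a numbered limb system.

The group permutes the non-constant Walsh functions freely, since it has no torsion. Its
action on functions of mean zero is therefore a multiple of the regular representation. There
the sum of the $d$ generators has norm $2\sqrt{d-1}$ \cite{AkemannOstrand76}. Theorem
\ref{T:bound} gives
$$
\|\gamma-\gamma'\|\ \ge\ 1-\frac{2\sqrt{d-1}}{d}
$$
for every extremal $\gamma'$. This bound is positive, and tends to the largest possible
distance $1$ between probability measures as $d\to\infty$. Since $\rho(\gamma)<1$, Corollary
\ref{C:diagonal} shows that $\gamma$ does not have dense cuts. Its trees are $d$-regular with
equal weights, just like those of Kun's extremal measure \cite[Theorem 1]{Kun21}.
\end{example}

\section{The distance to unique optimal transportation}

In this section $\mu$ and $\nu$ are atomless probability measures. A continuous cost $c$
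{\em exposes} $\gamma'\in\Gamma(\mu,\nu)$ if $\gamma'$ is the only solution of the
transportation problem
$$
\min_{\gamma\in\Gamma(\mu,\nu)}\int_{X\times Y}c\,d\gamma.
$$
Exposed plans are extremal, so the preceding results apply to them. We shall show that, up to
arbitrarily small errors in total variation, having dense cuts is the only restriction they
obey. Theorem \ref{T:dense} does not give this directly, since its proof changes the
marginals. Two lemmas restore them. The first shows that missing mass can be supplied without
losing density of the cuts.

\begin{lemma}[Completing a partial plan]\label{L:complete}
If $\gamma_0$ has dense cuts and is dominated by $m=\mu+\nu$, then there is
$\gamma_1\in\Gamma(\mu,\nu)$ with dense cuts and $\gamma_1\ge\gamma_0$.
\end{lemma}

\begin{proof}
Subtract the marginals of $\gamma_0$ from $\mu$ and $\nu$ to obtain measures $\mu'$ and $\nu'$
of equal mass. The set $\Gamma(\mu',\nu')$ is non-empty, compact and metrizable in the weak-$*$
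topology. On it, $\pi\mapsto\pi[A\times B]$ is continuous for all Borel sets $A$ and $B$.
Indeed, approximating $1_A$ in $L^1(\mu')$ and $1_B$ in $L^1(\nu')$ by continuous functions
with values in $[0,1]$ exhibits this map as a uniform limit of continuous maps. For $E\in\cA$
and $\delta>0$, it follows that
$$
O(E,\delta):=\{\pi\in\Gamma(\mu',\nu')\mid(\gamma_0+\pi)[E\sd\cut(S)]<\delta
\mbox{ for some Borel }S\}
$$
is open. We show it is dense. Baire's theorem then gives a measure $\pi$ in all of the sets
$O(E,1/j)$, and $\gamma_1=\gamma_0+\pi$ has dense cuts.

Fix $\pi_0\in\Gamma(\mu',\nu')$ and any $n$ so large that $E$ is a union of cells of $\cP_n$.
Since the mesh tends to zero, it suffices to find $\pi\in O(E,\delta)$ giving each of these $N$
cells of $\cP_n$ the same mass as $\pi_0$ does, where $N=\#\cP_n$. For $P\in\cP_n$, let $\mu_P$
and $\nu_P$ be the marginals of $\pi_0|_P$. Given $\epsilon>0$, choose $S_0$ with
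$\gamma_0[E\sd\cut(S_0)]<\epsilon$, and take blocks for $\gamma_0$ and $m$ from Theorem
\ref{T:blocks}. Let $T$ be a random union of blocks, each included independently with
probability $1/2$, and put $S=S_0\sd T$. For every outcome,
$\gamma_0[E\sd\cut(S)]<2\epsilon$. Each of the variables $\mu_P[S]$ and $\nu_P[S]$ has mean
$\pi_0[P]/2$. Each has variance at most $\epsilon$, because the blocks contribute independently
and have measure less than $\epsilon$. We can thus fix an outcome with
$$
\sum_{P\in\cP_n}\Bigl(\bigl|\mu_P[S]-\tfrac12\pi_0[P]\bigr|
+\bigl|\nu_P[S]-\tfrac12\pi_0[P]\bigr|\Bigr)\le2N\sqrt\epsilon.
$$

Set $S_P=V\setminus S$ if $P\subset E$, and $S_P=S$ otherwise. Couple $\mu_P$ with $\nu_P$ by
sending as much of $S$ as possible to $S_P$, and as much of its complement as possible to the
complement of $S_P$. The resulting $\pi_P\in\Gamma(\mu_P,\nu_P)$ lives on the rectangle $P$,
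and $\pi_P[E\sd\cut(S)]=|\mu_P[S]-\nu_P[S_P]|$. Hence $\pi=\sum_P\pi_P\in\Gamma(\mu',\nu')$ has
the required mass in each cell, and
$(\gamma_0+\pi)[E\sd\cut(S)]<2\epsilon+2N\sqrt\epsilon$. This is less than $\delta$ when
$\epsilon$ is small.
\end{proof}

The second lemma discards the mass outside a compact set of uniqueness. To repair the
marginals it dismantles one small block and reattaches the vertices of that block as leaves,
which cannot disturb uniqueness.

\begin{lemma}[Exposing a nearby plan]\label{L:expose}
Let $\gamma\in\Gamma(\mu,\nu)$ have dense cuts and let $0<a<1/2$. Then some compact set
$K\subset X\times Y$ carries exactly one element $\gamma'$ of $\Gamma(\mu,\nu)$, and
$\|\gamma-\gamma'\|<2a$.
\end{lemma}

\begin{proof}
Suppose first that $X=Y=[0,1]$ and $\mu=\nu=\lambda$. With $u$ and $v$ as in Corollary
\ref{C:diagonal}, the sets $u^{-1}[0,a]$ and $v^{-1}[0,a]$ have measure $a$, and $\gamma$ gives
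their product mass at least $a-2\epsilon$. Taking $\epsilon$ small and approximating, we find
finite unions of open intervals $A$ and $B$ with
$$
\lambda[A]=\lambda[B]=a,\qquad\gamma[A\times B]>a/2.
$$
Theorem \ref{T:dense} provides a compact set of uniqueness whose complement has mass less than
$a/2$. Let $K_0$ be its intersection with $A^c\times B^c$, and let $\mu_0$ and $\nu_0$ be the
marginals of $\gamma_0=\gamma|_{K_0}$. Since $\gamma[A^c\times B^c]=1-2a+\gamma[A\times B]$,
the mass of $\gamma_0$ is $1-a-b$ for some $0\le b<a$. Choose a finite union of open intervals
$B_1\subset B$ of measure $b$. The measures
$$
\lambda|_{B_1^c}-\nu_0\qquad\mbox{and}\qquad\lambda|_{A^c}-\mu_0
$$
are non-negative, with masses $a$ and $b$ respectively. Let $f:A\longrightarrow B_1^c$ be a
non-decreasing map pushing $\lambda|_A$ forward to the first, and let
$g:B_1\longrightarrow A^c$ be a non-decreasing map pushing $\lambda|_{B_1}$ forward to the
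second. Then
$$
\gamma':=\gamma_0+(id\times f)_\#(\lambda|_A)+(g\times id)_\#(\lambda|_{B_1})
$$
is doubly stochastic, and $\|\gamma-\gamma'\|\le a+b<2a$.

Let $K$ be the closure of $K_0\cup\graph(f)\cup\antigraph(g)$, where
$\antigraph(g)=\{(g(y),y)\mid y\in B_1\}$. By monotonicity, taking the closure adds only
countably many points, and no doubly stochastic measure gives them mass. Of the three sets in
the union, only $\graph(f)$ meets $A\times Y$, and only $\antigraph(g)$ meets $X\times B_1$. A
doubly stochastic measure on $K$ must therefore agree with $\gamma'$ on these two sets. The
rest of it lies on the set of uniqueness $K_0$ and has marginals $\mu_0$ and $\nu_0$, so it
equals $\gamma_0$.

To treat general $X$ and $Y$ we use the familiar coding by nested intervals. Take successively
finer finite partitions of $X$ into Borel sets with $\mu$-null boundaries, with mesh tending to
zero. To each piece $P$ of positive measure assign a closed interval $J(P)\subset[0,1]$ of
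length $\mu[P]$, in such a way that the intervals of each generation tile $[0,1]$ and are
nested like the pieces. Their maximal length tends to zero because $\mu$ is atomless. Let $R_X$
be the compact set obtained by intersecting the sets $\cup_PJ(P)\times\overline P$ over all
generations. It relates each $t$ which is not an endpoint to exactly one $x$. It also relates
each $x$ outside the boundaries and null pieces to exactly one $t=\tau_X(x)$. These two Borel
maps match sets of equal measure and vanishing diameter, so they are measure-preserving, and
they are almost everywhere inverse to each other. Define $R_Y$ and $\tau_Y$ likewise.

Pushing forward by $\tau_X\times\tau_Y$ maps $\Gamma(\mu,\nu)$ isometrically onto
$\Gamma(\lambda,\lambda)$ and preserves density of cuts. Apply the first part of the proof to
the image of $\gamma$, obtaining a compact set $K'\subset[0,1]^2$. Then
$$
K:=\{(x,y)\mid(s,x)\in R_X\mbox{ and }(t,y)\in R_Y\mbox{ for some }(s,t)\in K'\}
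$$
is compact, and coincides with $(\tau_X\times\tau_Y)^{-1}(K')$ wherever that map is defined.
It has the required properties.
\end{proof}

We can now state our main theorem.

\begin{theorem}[Distance to extremal and to uniquely optimal plans]\label{T:distance}
\ \\Let $\mu$ and $\nu$ be atomless Borel probability measures on compact metric spaces $X$ and
$Y$. For each $\gamma\in\Gamma(\mu,\nu)$ the following four numbers coincide:

{\rm (i)} the distance from $\gamma$ to the extreme points of $\Gamma(\mu,\nu)$;

{\rm (ii)} the distance from $\gamma$ to the plans exposed by continuous costs;

{\rm (iii)} the infimum of $\gamma[K^c]$ over compact sets of uniqueness $K$;

{\rm (iv)} the infimum of $\gamma[Z^c]$ over Borel sets $Z$ such that $\gamma|_Z$ has dense cuts.

\noindent Their common value $D(\gamma)$ satisfies $D(\gamma)\ge1-\rho(\gamma)$, and it
vanishes if and only if $\gamma$ has dense cuts. When $X$ and $Y$ are smooth compact manifolds,
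the costs in {\rm (ii)} may be required to lie in $C^\infty(X\times Y)$.
\end{theorem}

\begin{proof}
The numbers (iii) and (iv) agree by Theorem \ref{T:dense}, applied to restrictions of $\gamma$.
Since exposed plans are extremal, (i) is at most (ii). If $\gamma'$ is extremal, choose $Z$ with
$\gamma'[Z^c]=0$ and $\gamma|_Z\ll\gamma'$. Then $\gamma|_Z$ has dense cuts and
$\gamma[Z^c]\le\|\gamma-\gamma'\|$, so (iv) is at most (i).

Now suppose $\gamma|_Z$ has dense cuts. Lemma \ref{L:complete} extends it to a plan
$\gamma_1\in\Gamma(\mu,\nu)$ with dense cuts, and $\|\gamma-\gamma_1\|\le\gamma[Z^c]$. Lemma
\ref{L:expose} yields a compact set $K$ carrying a single plan $\gamma'$, with
$\|\gamma-\gamma'\|\le\gamma[Z^c]+2a$. Any continuous cost $c\ge0$ whose zero set is $K$
exposes $\gamma'$. One may take the distance to $K$ or, on manifolds, a rapidly convergent sum
of smooth bump functions whose sets of positivity have union $K^c$. Letting $a\to0$ shows that
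(ii) is at most (iv).

The lower bound comes from Theorem \ref{T:bound}. Finally, (iv) vanishes if and only if $\gamma$
has dense cuts, since that property is preserved by limits.
\end{proof}

Thus the non-extremal measure $\gamma_{1/2}$ of Example \ref{E:rotation}, which served in
\cite{AKM} to show that measurability matters, is a total variation limit of unique optimal
plans for smooth costs with Lebesgue marginals. The measures of Example \ref{E:free} are not.

We finish with an example showing how easily density of cuts can be arranged. The idea of
passing repeatedly to covering graphs is taken from Kun \cite{Kun21}. Because only parity
matters here, finite covers suffice and no truncation is needed.

\begin{example}[Dense cuts with no mass on any graph]\label{E:diffuse}
\rm Let $H_0$ be a point. Recursively, let $G_n$ be the vector space over $\Z_2$ with a basis
$\{\mathbf{e}_{\xi,\zeta}\}$ indexed by $(\xi,\zeta)\in H_{n-1}\times H_{n-1}$, and put
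$H_n=H_{n-1}\times G_n\times\Z_2$. Let $X=Y=\prod_{n\ge1}(G_n\times\Z_2)$, and write
$x^n\in H_n$ for the first $n$ coordinates of $x$. Choose $s_n\in G_n$ and $a_n,b_n\in\Z_2$
independently and uniformly, and let $\gamma$ be the law of the pair $(x,y)$ given by
$$
x_n=(s_n,a_n),\qquad y_n=(s_n+\mathbf{e}_{x^{n-1},y^{n-1}},\,b_n).
$$
Conditionally on all the $a_n$ and $b_n$, the $G_n$-components of $y$ are still independent and
uniform. Hence both marginals are Haar measure, $x$ is independent of $(b_n)$, and $y$ is
independent of $(a_n)$. It follows that $\gamma$ vanishes on every Borel graph and antigraph.
On the other hand, let $S\subset V$ consist of the points whose $G_n$-component has coefficient
$1$ at $\mathbf{e}_{\xi,\zeta}$. Almost surely, $(x,y)\in\cut(S)$ if and only if
$(x^{n-1},y^{n-1})=(\xi,\zeta)$. By (\ref{homomorphism}), every finite union of cylinders is a
cut almost everywhere, so $\gamma$ has dense cuts.
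\end{example}

Through Theorem \ref{T:dense}, this example recovers the existence of extremal measures of
Losert's type. Transported by isomorphisms and combined with Theorem \ref{T:distance}, it shows
how badly the limb structure found in \cite{AKM} can fail without the subtwist condition, even
when uniqueness holds. For any atomless probability measures on smooth compact manifolds and any
$\epsilon>0$, some smooth cost has a unique optimal plan which gives mass less than $\epsilon$
to every countable union of Borel graphs and antigraphs.

A quantitative question remains open. By (iv), the worst error
$\sup_E\inf_S\gamma[E\sd\cut(S)]$ in approximating a set by cuts is at most $D(\gamma)$, and
the two quantities vanish together. We do not know whether $D(\gamma)$ is bounded by a universal
multiple of this error.

\end{document}
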